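# Learning mixed quantum states with a global fidelity guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a one-dimensional mixed state of $N$ qubits with correlation length $\xi$ can be learned to relative Hilbert–Schmidt error $\varepsilon$ from $O((N/\varepsilon^2)^{1+7\xi})$ local randomized measurements, in polynomial time. The output is a matrix-product operator (MPO). It predicts the max fidelity with every other state, even when the purity is exponentially small. The algorithm needs no initial guess, translation invariance, bound on the bond dimension, or condition number. We also prove that single-copy protocols need $\Omega((N/\varepsilon^2)^{1+0.4\xi})$ measurements, so the optimal exponent is $1+\Theta(\xi)$. Our assumption holds for all shallow circuits with depolarizing readout noise and for gapped translation-invariant MPOs. For the latter, $O(N/\varepsilon^2)$ measurements suffice.

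---

States prepared on large noisy processors have extensive entropy. A meaningful comparison between such a state $\rho$ and a classical model $\sigma$ must account for their exponentially small purities. One such measure is the max fidelity

$$\mathcal F_{\max}(\rho,\sigma)=\frac{\mathrm{tr}[\rho\sigma]}{\max(\mathrm{tr}[\rho^2],\mathrm{tr}[\sigma^2])}.$$

Votto *et al.* [1] learned MPO models of up to 96 qubits from classical shadows [2], using this figure of merit. Their theory concerns translation-invariant MPOs with gapped transfer operators. Its main result is that, once the algorithm is close to convergence, a single tensor update can be approximated from local data. They also estimate $\mathcal F_{\max}$ from $O(4^{2k}N^3)$ measurements, with $k\simeq\xi\ln N$, under a further assumption on the pair $(\rho,\sigma)$. These results do not show that the sweeps converge or that the output has high fidelity.

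In this Letter, we give a non-iterative algorithm that uses the same kind of data and provably reaches

$$\|\sigma-\rho\|_2\le\varepsilon\|\rho\|_2 . \tag{1}$$

This implies $\mathcal F_{\max}(\rho,\sigma)\ge1-2\varepsilon$. We assume only decay of correlations. We also show that the exponent of the measurement cost must grow linearly with the correlation length, as ours does.

Earlier guarantees for mixed-state tomography use other error measures. Trace-norm bounds are known for the reconstruction of locally invertible MPOs [4,5]. They require $\tilde O(N^3)$ samples, or $O(N^2)$ with translation invariance, and depend on a smallest singular value. Trace-norm bounds are also known for Gibbs states [6], states with decaying conditional mutual information [7], and noisy shallow circuits [8]. Other works bound the additive Hilbert–Schmidt error [9], treat pure matrix-product states [10], or develop gradient methods [11]. At extensive entropy, an inverse-polynomial additive error in either norm does not control $\mathcal F_{\max}$. Conversely, Eq. (1) does not control the trace norm. Relative-error guarantees were obtained for the purity in Refs. [3,6], and here we obtain them for the whole state.

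*Learning algorithm*— For a set $J$ of qubits, let $f_J\in\mathcal H_J=(\mathbb R^4)^{\otimes J}$ be the vector of Pauli expectation values, $f_J(P)=\mathrm{tr}[\rho_JP]$. Define

$$w_J=\|f_J\|^2=2^{|J|}\mathrm{tr}[\rho_J^2],\qquad \psi_J=f_J/\sqrt{w_J}.$$

We regard $\psi_J$ as a pure state and write $\Gamma^J_A$ for its reduced state on $A\subset J$. We call $\rho$ **$(\alpha,\xi)$-clustering** if, for every interval $J$ split into consecutive nonempty intervals $A,B,C$,

$$\|\rho_{AC}-\rho_A\otimes\rho_C\|_1\le\alpha^{|A|+|C|}e^{-|B|/\xi}, \tag{2}$$

$$\|\Gamma^J_{AC}-\Gamma^J_A\otimes\Gamma^J_C\|_1\le\alpha\, e^{-|B|/\xi}. \tag{3}$$

These conditions express the two finite correlation lengths of Ref. [1], those of $\rho$ and $\rho^2$, without reference to a transfer operator.

Divide the chain into blocks $B_1,\dots,B_n$ of $\ell$ sites, the last possibly shorter. Write $\psi_{a:b}$ for the vector of $B_a\cdots B_b$, and $\hat\psi_{a:b}$ for an estimate of it. For each $i=2,\dots,n-1$, compute a real isometry that splits $B_i$ into two copies of itself:

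$$U_i=\operatorname*{argmin}_{U:\ \mathcal H_{B_i}\to\mathcal H_{B_i}\otimes\mathcal H_{B_i}}\big\|U\hat\psi_{i-1:i+1}-\hat\psi_{i-1:i}\otimes\hat\psi_{i:i+1}\big\|. \tag{4}$$

This is an orthogonal Procrustes problem, solved by one singular-value decomposition (SVD). Then glue the two-block estimates together:

$$\phi=\big(U_2^T\otimes\cdots\otimes U_{n-1}^T\big)\big(\hat\psi_{1:2}\otimes\hat\psi_{2:3}\otimes\cdots\otimes\hat\psi_{n-1:n}\big). \tag{5}$$

No matrix is inverted, so small singular values play no role. The splittings act on disjoint blocks, which makes their errors add in quadrature.

Splitting a short-range correlated pure state by local isometries is a known idea from area laws [12] and state preparation [13]. Disentangling unitaries also underlie pure-state tomography [14]. The new difficulty is that the experiment supplies $\rho$ rather than the pure state $\psi_{1:n}$, and a partial trace of $\rho$ acts on that vector as a postselection. We prove that isometries fitted to three-block marginals nevertheless split the global vector.

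*Randomized measurement protocol*— We measure $M$ copies, with an independent random basis for each qubit of each copy. Let $\hat f_J$ be the Pauli vector of the averaged classical shadow on $J$, and set $\hat\psi_J=\hat f_J/\|\hat f_J\|$. The norm is estimated by a single-site version of the factorization formula of Ref. [3]. With $I_j=[\max(1,j-\ell),j]$, the output is

$$\sigma=2^{-N}\sqrt{\hat w}\sum_P\phi(P)P,\qquad \hat w=\prod_{j=1}^N\frac{\|\hat f_{I_j}\|^2}{\|\hat f_{I_j\setminus j}\|^2}. \tag{6}$$

If $n\le2$, we output the averaged shadow itself.

**Theorem 1.** *For all $\alpha\ge1$ and $\xi>0$ there is a constant $K_0$ with the following property. Let $\rho$ be an $(\alpha,\xi)$-clustering state of $N$ qubits, let $0<\varepsilon\le1/2$, and set*

$$\ell=\lceil\xi\ln(K_0N/\varepsilon^2)\rceil,\qquad M=\lceil K_0\,10^{3\ell}N/\varepsilon^2\rceil=O\big((N/\varepsilon^2)^{1+7\xi}\big).$$

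*Then $\sigma$ is a Hermitian MPO of bond dimension at most $16^\ell$. It is computed in time $MN2^{O(\ell)}$ and satisfies Eq. (1) with probability at least $9/10$. If $\rho$ has bond dimension at most $\chi$, the same error guarantee holds after SVD truncation of $\sigma$ to bond dimension $\chi$.*

The proof is in Secs. A–C of the Supplemental Materials. Resetting the identity coefficient gives $\mathrm{tr}[\sigma]=1$. This cannot increase the error, and it adds at most one to the bond dimension. As in Ref. [1], positivity is not enforced.

Equation (1) also solves fidelity estimation, because it implies

$$|\mathcal F_{\max}(\sigma,\tau)-\mathcal F_{\max}(\rho,\tau)|\le2\varepsilon\quad\text{for all Hermitian }\tau\neq0 . \tag{7}$$

The target $\tau$ may have long-range correlations and may be chosen after seeing the data. No testing set and no assumption on the pair $(\rho,\tau)$ are needed.

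*Lower bounds*— The growth of the exponent with $\xi$ is unavoidable, even at bond dimension two.

**Theorem 2.** *Fix $\xi>0$. Let $N$ be large, $\varepsilon\le1/12$, and $\xi\ln(N/\varepsilon^2)\le N$. Consider protocols that achieve Eq. (1) with probability at least $2/3$.*

*(a) Suppose the protocol measures one copy at a time, with arbitrary adaptive $N$-qubit measurements. To succeed on all $(4,\xi)$-clustering states of bond dimension at most two, it needs $M=\Omega((N/\varepsilon^2)^{1+0.4\xi})$.*

*(b) Even with collective measurements, $M=\Omega(N/\varepsilon^2)$ is needed for translation-invariant product states.*

One may ask whether Eq. (3) could be replaced by the approximate factorization condition (AFC) of Refs. [1,3], which reads

$$\left|\frac{w_{AB}\,w_{BC}}{w_B\,w_{ABC}}-1\right|\le\alpha e^{-|B|/\xi}.$$

It cannot. In Sec. D we give states that obey Eq. (2) and satisfy the AFC exactly, yet take exponentially many copies to learn. Ref. [1] also asks whether the AFC can be verified efficiently. An elementary example shows that, without a further promise, this takes $\Omega(2^{N/2})$ copies.

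*Application: noisy circuits and translation-invariant states*— We call a family of states on rings *gapped translation-invariant* if it is generated by one MPO tensor that obeys the transfer-operator assumptions of Ref. [1]. These are restated in Sec. E.

**Proposition 3.** *The following states are $(\alpha,\xi)$-clustering, with $\alpha$ and $\xi$ independent of $N$:*

*(a) the output of any fixed-depth circuit of nearest-neighbor channels on a product input, followed by single-qubit depolarizing noise of any fixed strength $0<p<1$;*

*(b) any gapped translation-invariant family, after folding the ring into a chain with at most two qubits per site.*

Part (a) is a natural model for the experiment of Ref. [1], and it allows arbitrary inhomogeneous local gate errors. We prove Theorem 1 for two-qubit sites as well, with $14\xi$ in place of $7\xi$. By part (b), it therefore covers the class analyzed in Ref. [1].

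For that class one can do better, by pooling data from all positions and using the spectral reconstruction of Refs. [4,5].

**Proposition 4.** *Consider a gapped translation-invariant family with a known bound $\chi$ on its bond dimension. For large $N$ and $e^{-N/(3\xi)}\le\varepsilon\le1/2$, Eq. (1) is achieved with probability $9/10$ from $O(N/\varepsilon^2)$ local randomized measurements, in polynomial time. As in Ref. [1], the constants depend on the tensor.*

By Eq. (7), this lowers the fidelity-estimation cost of Ref. [1] from $O(4^{2k}N^3)$ to $O(N)$ at fixed accuracy, for all targets at once.

*Conclusions and outlook*— Decay of correlations suffices to learn a mixed state in max fidelity, and the optimal single-copy cost is $(N/\varepsilon^2)^{1+\Theta(\xi)}$. We have not determined the coefficient of $\xi$, which lies between $0.4$ and $7$. It also remains to prove Eq. (3) for general Gibbs states and to obtain a manifestly positive output. We have not tested the algorithm numerically. In practice, Eq. (5) could provide the starting point that sweeping methods need.

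---

# Supplemental Materials

In Secs. A–C, the chain has $N$ sites with at most $q\in\{1,2\}$ qubits each, and $\rho$ is $(\alpha,\xi)$-clustering. The main text takes $q=1$. For $q=2$, the powers of two that relate operators to Pauli vectors count qubits rather than sites.

We put $\delta=e^{-\ell/\xi}$ and $\psi=\psi_{1:n}$. The letter $K$ denotes constants that depend only on $\alpha$ and $\xi$ and may change from line to line.

## A. Local approximation of Pauli vectors

Here we show that the Pauli vector of an interval can be extended by an isometry acting near one end. The key point is that the isometry can be chosen independently of the other end.

### 1. Two elementary facts

Let $|0\rangle_c$ be the identity label on site $c$, so that $f_{J\setminus c}=\langle0|_cf_J$. For any set $J$ containing $c$,

$$\langle0|_c\psi_J=\sqrt{p_c}\,\psi_{J\setminus c},\qquad p_c=\langle0|\Gamma_c^J|0\rangle=\frac{w_{J\setminus c}}{w_J}\in[4^{-q},1]. \tag{A1}$$

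For the lower bound, take $c$ to be one qubit. Then $\rho_J\le\sum_PP_c\rho_JP_c=2\rho_{J\setminus c}\otimes\mathbb I$. Hence $\mathrm{tr}[\rho_J^2]\le2\,\mathrm{tr}[\rho^2_{J\setminus c}]$, which is $w_J\le4w_{J\setminus c}$.

We also use Uhlmann's theorem over the reals. Let $x\in\mathcal H\otimes\mathcal K$ and $y\in\mathcal H\otimes\mathcal K'$ be unit vectors with $\dim\mathcal K\le\dim\mathcal K'$, and let $\Gamma_x,\Gamma_y$ be their reduced states on $\mathcal H$. Then some real isometry $V:\mathcal K\to\mathcal K'$ satisfies

$$\|Vx-y\|^2\le\|\Gamma_x-\Gamma_y\|_1. \tag{A2}$$

Indeed, a real SVD gives $\max_V\langle y,Vx\rangle=\|\sqrt{\Gamma_x}\sqrt{\Gamma_y}\|_1$. By the Fuchs–van de Graaf inequality, this is at least $1-\frac12\|\Gamma_x-\Gamma_y\|_1$.

### 2. Insensitivity to distant sites

**Lemma 1.** *Let $A\subset I\subset J$ be intervals. If at least $d\ge1$ sites lie between $A$ and each site of $J\setminus I$, then $\|\Gamma_A^J-\Gamma_A^I\|_1\le Ke^{-d/\xi}$.*

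*Proof.* Let $c\notin I$ be an end site of $J$, with $d'\ge d$ sites between $A$ and $c$. Equation (3) and a partial trace give

$$\|\Gamma^J_{Ac}-\Gamma^J_A\otimes\Gamma^J_c\|_1\le\alpha e^{-d'/\xi}.$$

Project site $c$ onto $|0\rangle$ and use Eq. (A1). This gives $\|\Gamma_A^{J\setminus c}-\Gamma_A^J\|_1\le4^q\alpha e^{-d'/\xi}$. Remove the sites of $J\setminus I$ one at a time and sum the two geometric series. ∎

### 3. A common extension map

**Lemma 2.** *Let $[x,y]$ have $\ell$ sites, with $x>\ell$, and let $b\ge y$. There is one isometry $V:\mathcal H_{[x,y]}\to\mathcal H_{[x,b]}$ such that*

$$\|V\psi_{[a,y]}-\psi_{[a,b]}\|\le K\sqrt\delta\qquad\text{for all }1\le a\le x-\ell .$$

*The mirror-image statement also holds.*

*Proof.* For $t=1,\dots,b-y$, put $c=y+t$ and $x_t=x+\lfloor t/2\rfloor$. For an isometry $V_t:\mathcal H_{[x_t,c-1]}\to\mathcal H_{[x_t,c]}$, define

$$D_t(a)=\|V_t\psi_{[a,c-1]}-\psi_{[a,c]}\|^2 .$$

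The interval $[x_t,c-1]$ has $\ell-1+\lceil t/2\rceil$ sites. Apply Lemma 1 to $[1,x_t-1]\subset[1,c-1]\subset[1,c]$, and then Eq. (A2). This lets us choose $V_t$ with $D_t(1)\le K\delta e^{-t/(2\xi)}$.

For general $a$, Eq. (A1) gives

$$D_t(a)=2-\frac{2\,\mathrm{tr}\big[\Gamma\,V_t\langle0|_c\big]}{\sqrt{\mathrm{tr}\big[\Gamma\,|0\rangle\langle0|_c\big]}},\qquad\Gamma=\Gamma^{[a,c]}_{[x_t,c]} .$$

The operator $V_t\langle0|_c$ has norm one, and the trace under the root is at least $4^{-q}$. Therefore

$$|D_t(a)-D_t(1)|\le K\big\|\Gamma^{[a,c]}_{[x_t,c]}-\Gamma^{[1,c]}_{[x_t,c]}\big\|_1 .$$

Since $x_t-a\ge\ell+\lfloor t/2\rfloor$, Lemma 1 bounds this by $K\delta e^{-t/(2\xi)}$. Take $V=V_{b-y}\cdots V_1$. Its error is at most $\sum_t\sqrt{D_t(a)}\le K\sqrt\delta$. ∎

## B. Learning algorithm

This section bounds the error of Eq. (5) for arbitrary unit-vector estimates, with $n\ge3$. We first analyze one splitting, then combine the splittings, and finally truncate the bond dimension. Let $\eta_i$ be the largest Euclidean error among the three estimates in Eq. (4).

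### 1. Local splittings act globally

**Lemma 3.** *For $2\le i\le n-1$ and $1\le a\le i-1$,*

$$\|U_i\psi_{a:n}-\psi_{a:i}\otimes\psi_{i:n}\|\le\theta_i:=K\sqrt\delta+6\eta_i .$$

*Proof.* By Eq. (3) and Lemma 1, the reduced states of $\psi_{i-1:i+1}$ and $\psi_{i-1:i}\otimes\psi_{i:i+1}$ on $B_{i-1}B_{i+1}$ differ by at most $K\delta$ in trace norm. By Eq. (A2), the problem (4) with exact vectors has minimum at most $K\sqrt\delta$.

Replacing exact vectors by estimates changes the objective by at most $3\eta_i$, for every $U$. Hence

$$\|U_i\psi_{i-1:i+1}-\psi_{i-1:i}\otimes\psi_{i:i+1}\|\le K\sqrt\delta+6\eta_i .$$

If $i+1<n$, apply the isometry of Lemma 2 to $B_{i+1}$. It commutes with $U_i$. Up to errors $K\sqrt\delta$, it sends both $\psi_{i-1:i+1}$ to $\psi_{i-1:n}$ and $\psi_{i:i+1}$ to $\psi_{i:n}$.

Next apply the mirror-image isometry to $B_{i-1}$. With the same accuracy, it sends both $\psi_{i-1:n}$ to $\psi_{a:n}$ and $\psi_{i-1:i}$ to $\psi_{a:i}$. ∎

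### 2. Addition of errors

**Lemma 4.** *Let $E=16\sum_{i=2}^{n-1}\theta_i^2$. If $E\le1/4$, then $\|\phi-\psi\|^2\le2E$.*

*Proof.* Call the two outputs of $U_i$ the registers $L_i$ and $R_i$. Set $R_1=B_1$, $L_n=B_n$, $\theta_1=\theta_n=0$ and $U=\bigotimes_iU_i$. For $1\le i\le n-1$, let $Q_i$ project $R_iL_{i+1}$ onto $\hat\psi_{i:i+1}$, and put

$$e_i=\|(1-Q_i)U\psi\|^2 .$$

Two uses of Lemma 3 show that $U_{i+1}U_i\psi$ is within $\theta_i+\theta_{i+1}$ of $\psi_{1:i}\otimes\psi_{i:i+1}\otimes\psi_{i+1:n}$. For $i=1$ or $i=n-1$, one use suffices and the corresponding outer factor is absent. The error of $\hat\psi_{i:i+1}$ is also at most $\theta_i+\theta_{i+1}$. The other isometries act on other registers, so

$$e_i\le4(\theta_i+\theta_{i+1})^2,\qquad\sum_ie_i\le E. \tag{B1}$$

The projectors commute, so $1-\prod_iQ_i\le\sum_i(1-Q_i)$. It follows that $\langle\phi,\psi\rangle^2\ge1-E$.

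It remains to fix the sign. For $1\le k\le n-1$ define

$$s_k=\big\langle\hat\psi_{1:2}\otimes\cdots\otimes\hat\psi_{k-1:k}\otimes\psi_{k:n},\ U_k\cdots U_2\psi\big\rangle,$$

and put $s_n=\langle\phi,\psi\rangle$. Note that $s_1=1$. The same projector inequality, with Lemma 3 for the last factor, gives $s_k^2\ge1-E-\theta_k^2>1/2$.

For $k\le n-2$, apply $U_{k+1}$ to both arguments of $s_k$ and use Lemma 3 with $a=k$. This gives $|s_{k+1}-s_k|\le2\theta_{k+1}\le1/4$. Also $|s_n-s_{n-1}|\le\eta_{n-1}\le1/4$. The sequence therefore never changes sign. Thus $s_n\ge\sqrt{1-E}$, and $\|\phi\|\le1$ gives $\|\phi-\psi\|^2\le2-2s_n\le2E$. ∎

Across any cut, $\phi$ arises by maps on either side from a product vector tensored with a vector on three blocks. Its bond dimension is thus at most $16^{q\ell}$. Its tensors are computed block by block in time $N2^{O(\ell)}$.

### 3. Truncation of the bond dimension

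For a given cut, let $\lambda(v)$ be the distance from $v$ to the vectors of Schmidt rank at most $\chi$. Sequential SVD truncation to bond dimension $\chi$ has squared error at most $\sum_{\rm cuts}\lambda(v)^2$ [16, Theorem 2.2]. It runs in polynomial time on matrix-product vectors.

**Lemma 5.** *If $\rho$ has bond dimension at most $\chi$ and $E\le1/4$, the truncation $\phi_\chi$ of $\phi$ satisfies $\|\phi_\chi-\psi\|\le4\sqrt{\ell E}$.*

*Proof.* Take a cut inside $B_i$ or at its right edge. At the ends of the chain, use $U_1=U_n=1$, $Q_0=Q_n=1$ and $e_0=e_n=0$, and omit absent factors. Write

$$Q_{i-1}Q_iU\psi=\hat\psi_{i-1:i}\otimes\hat\psi_{i:i+1}\otimes\zeta,\qquad u=U_i^T(\hat\psi_{i-1:i}\otimes\hat\psi_{i:i+1}).$$

Then $\|\zeta\|^2\ge3/4$. The vector $U_i^TU\psi=\bigotimes_{k\ne i}U_k\,\psi$ has Schmidt rank at most $\chi$ across the cut, so

$$\lambda(u\otimes\zeta)^2\le e_{i-1}+e_i .$$

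Let $\zeta=\sum_kz_k\,a_k\otimes b_k$ be a Schmidt decomposition. If $v$ has Schmidt rank at most $\chi$, so does each contraction $v_k=(\langle a_k|\otimes\langle b_k|)v$. Hence

$$\|u\otimes\zeta-v\|^2\ge\sum_k\|z_ku-v_k\|^2\ge\|\zeta\|^2\lambda(u)^2 .$$

We obtain $\phi$ from $u$ by appending unit vectors and applying contractions on either side of the cut. Therefore $\lambda(\phi)^2\le\lambda(u)^2\le\frac43(e_{i-1}+e_i)$.

Each block has at most $\ell$ cuts, so Eq. (B1) gives $\|\phi_\chi-\phi\|^2\le3\ell E$. Combining this with Lemma 4 proves the claim. ∎

## C. Statistical errors

We now bound the errors of the local vectors and of the norm, and complete the proof of Theorem 1. All estimates may use the same dataset.

### 1. Local vectors

A single-qubit shadow $3|v\rangle\langle v|-\mathbb I$ has Pauli vector $(1,3\vec n)$ with $|\vec n|=1$, so its squared norm is $10$. Shadows are unbiased [2], which gives

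$$\mathbb E\|\hat f_J-f_J\|^2\le10^{q|J|}/M. \tag{C1}$$

Since $\|f_J\|\ge1$, we have $\|\hat\psi_J-\psi_J\|\le2\|\hat f_J-f_J\|$. Put $\beta=10^{3q\ell}N/M$. Using $n\ell\le2N$, we get

$$\mathbb E[\ell E]\le K(N\delta+\beta). \tag{C2}$$

### 2. The norm

The exact squared norm is $w=\prod_jw_{[1,j]}/w_{[1,j-1]}$. By Eq. (A1) and Lemma 1, replacing each factor by $w_{I_j}/w_{I_j\setminus j}$ changes $\ln w$ by at most $KN\delta$ in total.

Let $I$ be any of the $2N$ intervals in Eq. (6), and let $\Delta_I=\hat f_I-f_I$. Every vector on the segment from $f_I$ to $\hat f_I$ has identity coefficient one. On that segment, the Hessian of $\ln\|v\|^2$ has norm at most $2$. Thus

$$\Big|\ln\|\hat f_I\|^2-\ln w_I-\frac{2\langle f_I,\Delta_I\rangle}{w_I}\Big|\le\|\Delta_I\|^2 .$$

By Eq. (C1), these remainders have total expectation at most $2\beta$.

The signed sum of the linear terms is the centered average, over $M$ independent copies, of a variable $\sum_I\pm Y_I$. Each $Y_I$ depends only on the bases and outcomes in $I$, and $Y_I^2\le4\cdot10^{q(\ell+1)}$. If $d\ge1$ sites separate $I$ and $I'$, Eq. (2) gives

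$$|\mathrm{Cov}(Y_I,Y_{I'})|\le4\cdot10^{q(\ell+1)}\min\big(1,\alpha^{2\ell+2}e^{-d/\xi}\big).$$

The minimum sums over $d$ to at most $K\ell$, and only $O(\ell)$ intervals overlap or touch $I$. So the average has variance at most $KN\ell\,10^{q(\ell+1)}/M\le K\beta$. Altogether,

$$\mathbb E|\ln(\hat w/w)|\le K\big(N\delta+\beta+\sqrt\beta\big). \tag{C3}$$

### 3. Final result

Choose $\ell$ as in Theorem 1 and $M\ge K_010^{3q\ell}N/\varepsilon^2$. Then $N\delta$ and $\beta$ are at most $\varepsilon^2/K_0$. For large $K_0$, Markov's inequality and Eqs. (C2)–(C3) give, with probability at least $9/10$,

$$4\sqrt{\ell E}\le\varepsilon/2,\qquad|\ln(\hat w/w)|\le\varepsilon/2 .$$

Lemmas 4 and 5 then yield

$$\big\|\sqrt{\hat w/w}\,\phi-\psi\big\|\le(e^{\varepsilon/4}-1)(1+\varepsilon/2)+\varepsilon/2\le\varepsilon,$$

and likewise for $\phi_\chi$. By orthogonality of the Pauli operators, this is Eq. (1). For $n\le2$, Eq. (C1) suffices. Since $3\ln10<7$, Theorem 1 follows. ∎

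To prove Eq. (7), consider the continuous function $X\mapsto\mathcal F_{\max}(X,\tau)$ on Hermitian operators. Its gradient has norm $1/\|\tau\|_2$ where $\|X\|_2<\|\tau\|_2$, and norm $\|\tau\|_2/\|X\|_2^2$ where $\|X\|_2>\|\tau\|_2$. Both are at most $1/\|X\|_2$. Integrating along the segment from $\rho$ to $\sigma$ gives $\varepsilon/(1-\varepsilon)\le2\varepsilon$.

## D. Lower bounds

We first prove Theorem 2 and then give the two examples concerning the AFC.

### 1. Single-copy measurements

We place a weak hidden Pauli string, as in Ref. [15], in each of many blocks. Let $m$ be the largest integer with $64me^{m/\xi}\le N/\varepsilon^2$. Then $1\le m\le\xi\ln(N/\varepsilon^2)\le N$. Set

$$n=\lfloor N/m\rfloor\ge\frac N{2m},\qquad a^2=\frac{32\varepsilon^2}{n}\le\min\big(1/4,\ e^{-m/\xi}\big).$$

Consider the states

$$\rho_{\mathbf P}=\bigotimes_{b=1}^n\frac{\mathbb I+aP_b}{2^m},\qquad P_b\in\{X,Y,Z\}^{\otimes m},$$

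with any remaining qubits maximally mixed. They have bond dimension at most two.

*Clustering.* Tracing out any qubit of a block makes that block maximally mixed. Hence the left side of Eq. (2) vanishes. The left side of Eq. (3) vanishes unless a block contained in $J$ meets both $A$ and $C$. In that case $|B|<m$, and the left side equals $4t(1-t)$ with $t=a^2/(1+a^2)$. This is at most $4e^{-|B|/\xi}$.

*Reduction to one block.* All hypotheses have equal norm. Two that differ in $h$ blocks have relative squared distance $2-2(1+a^2)^{-h}$, which exceeds $4\varepsilon^2$ when $h>n/4$. So whenever Eq. (1) holds, the hypothesis nearest to $\sigma$ is correct on at least $3n/4$ blocks.

By averaging, there is a block $b$ and a fixed choice of the other blocks for which the protocol identifies a uniformly random $P=P_b$ with probability at least $1/2$.

Let $\pi_P$ be the law of the measurement record. Let $\pi_0$ be its law when block $b$ is maximally mixed. Under $\pi_0$ the guess equals $P$ with probability $3^{-m}\le1/3$. The average total variation distance is therefore at least $1/6$, and Pinsker's inequality gives

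$$\mathbb E_PD(\pi_0\|\pi_P)\ge1/18 .$$

*Information per copy.* Given the past record, the next measurement induces a POVM $\{F_y\}$ on block $b$. Under $\pi_0$, outcome $y$ has probability $p_y=2^{-m}\mathrm{tr}[F_y]$. Under $\pi_P$ it has probability $p_y(1+ax_{yP})$, where $x_{yP}=\mathrm{tr}[F_yP]/\mathrm{tr}[F_y]$.

We have $\sum_yp_yx_{yP}=0$ and $\sum_Px_{yP}^2\le2^m$. Also $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So this measurement contributes at most $a^2(2/3)^m$ to the relative entropy, averaged over $P$.

The past is independent of $P$ under $\pi_0$, so the chain rule gives

$$M\ge\frac{(3/2)^m}{18a^2}\ge\frac{(3/2)^mN}{1152\,m\,\varepsilon^2}.$$

By maximality of $m$, we have $e^{(m+1)/\xi}>N/(64(m+1)\varepsilon^2)$. Since $\ln(3/2)>0.4$ and $m$ is logarithmic in $N/\varepsilon^2$, part (a) follows.

### 2. Collective measurements

Take $[(\mathbb I+zZ)/2]^{\otimes N}$ with $z=1/2$ or $z=1/2+10\varepsilon/N$. The norms are proportional to $(1+z^2)^{N/2}$. Their ratio is at least $e^{4\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$, so no $\sigma$ satisfies Eq. (1) for both states.

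The relative entropy between $M$ copies is $O(M\varepsilon^2/N)$. Pinsker's inequality proves part (b). ∎

### 3. Approximate factorization conditions

Both examples exploit the sensitivity of purities to exponentially small perturbations, which was noted in Ref. [3].

*The AFC does not suffice for learning.* Put $\tau=\mathrm{diag}(3/4,1/4)^{\otimes n}$ on the $n=N-2$ interior qubits. Let $S$ be diagonal, equal to $-1$ on strings of Hamming weight below $n/6$ and to $+1$ otherwise. Define

$$\rho_0=\tfrac14\big(\mathbb I+\tfrac13Z_1+\tfrac13Z_N+\tfrac19Z_1Z_N\big)\tau,\qquad
\rho_1=\tfrac14\big(\mathbb I+\tfrac13Z_1+\tfrac13Z_N+\tfrac19Z_1Z_NS\big)\tau .$$

Both are states, and $\rho_0$ is a product state. They agree on every proper interval, and their global purities are equal because $S^2=\mathbb I$. So both satisfy the AFC exactly.

Hoeffding's inequality gives $\|\rho_0-\rho_1\|_1\le e^{-n/72}$. Thus both obey Eq. (2) with $\xi=72$, and distinguishing them takes $e^{\Omega(N)}$ copies.

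Under $\tau^2/\mathrm{tr}[\tau^2]$, however, the weight concentrates at $n/10$, where $S=-1$. Hence $\|\rho_0-\rho_1\|_2/\|\rho_0\|_2\to1/5$. For large $N$, any learner with fixed $\varepsilon<1/10$ would distinguish the two states.

*The AFC cannot be verified efficiently.* The state $\mathbb I/2^N$ satisfies it exactly. Compare it with

$$(1-t)\,\mathbb I/2^N+t\,|0\cdots0\rangle\langle0\cdots0|,\qquad t=2^{-N/2},$$

where $|0\cdots0\rangle$ is a computational basis state. This state has bond dimension two and $w_J=1+t^2(2^{|J|}-1)$. When $A$ and $C$ are the two end qubits, its AFC ratio tends to $9/10$, although $|B|=N-2$. The two states are within trace distance $t$, so any test needs $\Omega(2^{N/2})$ copies.

## E. Clustering of noisy circuits and translation-invariant states

This section proves the two parts of Proposition 3.

### 1. Noisy circuits

We expand the noise in erasure patterns, as done for the trace norm in Ref. [8]. Here the patterns are reweighted by purities, and we control them with a swapping argument from disagreement percolation [17].

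At depth $D$, tracing out $d=2D$ consecutive qubits leaves a product of the left and right parts, because their backward light cones are disjoint. Put

$$u=(1-p)^2,\qquad\kappa=\frac{1-u}{1+3u},\qquad\xi=d\,\kappa^{-2d},\qquad\alpha=6 .$$

Equation (2) follows at once, since its left side vanishes for $|B|\ge d$.

For Eq. (3), let $\rho'$ be the state with the final noise applied only on $A$ and $C$, and let $w'$ denote its squared Pauli norms. On Pauli vectors, the noise is $\mathrm{diag}(1,1-p,1-p,1-p)$. Its square is $u\mathbb I+(1-u)|0\rangle\langle0|$. Expanding this square on each site of $B$ gives

$$\Gamma^J_{AC}=\sum_{S\subset B}\mu(S)\,\Gamma_{AC}(S),\qquad\mu(S)\propto(1-u)^{|S|}u^{|B\setminus S|}\,w'_{J\setminus S}.$$

Here $\Gamma_{AC}(S)$ is the reduced state of the normalized Pauli vector of $\rho'_{J\setminus S}$. By Eq. (A1), each site belongs to $S$ with probability at least $\kappa$, conditional on all the others.

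Choose $\lfloor|B|/d\rfloor$ disjoint groups of $d$ consecutive sites in $B$, and draw $S,S'$ independently from $\mu$. Then

$$\Gamma^J_{AC}-\Gamma^J_A\otimes\Gamma^J_C=\mathbb E\big[\Gamma_{AC}(S)-\Gamma_A(S)\otimes\Gamma_C(S')\big].$$

When $S$ contains a group, both $\mu(S)$ and $\Gamma_{AC}(S)$ factorize across it. Each factor depends only on the part of $S$ on its own side.

On the event that $S$ and $S'$ contain a common group, swap their parts to the right of the first such group. This is a measure-preserving involution, and it turns $\Gamma_{AC}(S)$ into $\Gamma_A(S)\otimes\Gamma_C(S')$. So this event contributes zero to the expectation. The remaining contribution has trace norm at most

$$2(1-\kappa^{2d})^{\lfloor|B|/d\rfloor}\le6e^{-|B|/\xi}.\qquad∎$$

### 2. Translation-invariant states

Let $G_0,\dots,G_3$ be $\chi\times\chi$ matrices, possibly complex. For a Pauli string $P$, write $G_P=G_{P_1}\cdots G_{P_N}$. We assume that $\sum_P\mathrm{tr}[G_P]P$ is a positive multiple of a state for all large $N$.

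The transfer operators of Ref. [1] are $T^{(1)}=G_0$ and $2T^{(2)}=T:=\sum_sG_s\otimes G_s$. We use only the following consequences of the gap and overlap assumptions made there. After rescaling, and for some $\nu>0$,

$$G_0^k=|r_1\rangle\langle l_1|+O(e^{-k/\xi}),\qquad(T/\nu)^k=|r_2\rangle\langle l_2|+O(e^{-k/\xi}),$$

$$\gamma:=\langle l_1l_1|r_2\rangle\langle l_2|r_1r_1\rangle\ne0 .$$

From here on, constants may depend on the tensor. Fold the ring by grouping qubit $j$ with qubit $N+1-j$. Then $B$ consists of two arcs of length $d=|B|$.

*Equation (2).* In the expectation of a Pauli string on $AC$, replace both factors $G_0^d$ by $|r_1\rangle\langle l_1|$. The result factorizes between $A$ and $C$, and the error is at most $K^{|A|+|C|}e^{-d/\xi}$. The same replacement applies to the two marginals. Summing over Pauli strings proves Eq. (2).

*Equation (3).* Contracting the two layers over $B$ gives

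$$\Gamma^J_{AC}=z^{-1}\sum_{a,b}\Theta_{ab}\,X_a\otimes Y_b,\qquad z=x^T\Theta y,\qquad x_a=\mathrm{tr}[X_a],\quad y_b=\mathrm{tr}[Y_b].$$

The indices $a,b$ label the $\chi^4$ bond configurations at the two edges of $B$. The matrix $\Theta$ is the tensor product of $(T/\nu)^d$ and its transpose. The operators $X_a,Y_b$ contain the rest of the network, with a factor $1/\nu$ for each qubit of $A$ or $C$.

The numbers $x_a$, $y_b$, $\mathrm{tr}[X_aX_{a'}]$ and $\mathrm{tr}[Y_bY_{b'}]$ are contractions of a bounded number of powers of $T/\nu$ and $G_0$. They are therefore uniformly bounded.

Next we bound $z$ from below. Let $k_1,k_2\ge0$ be the lengths of the two traced-out arcs, and define $c(k)=\langle l_2|(G_0\otimes G_0)^k|r_2\rangle$. Then

$$z=c(k_1)c(k_2)+O(e^{-d/\xi}).$$

Apply Eq. (A1) to $k$ consecutive qubits of the full ring and let $N\to\infty$. This gives $c(k)\ge(\nu/4)^k>0$. Since $c(k)\to\gamma\neq0$, we have $\inf_kc(k)>0$. So $z\ge1/K$ once $d$ exceeds a constant. Smaller values of $d$ are absorbed into $\alpha$.

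The difference $\Delta=\Gamma^J_{AC}-\Gamma^J_A\otimes\Gamma^J_C$ equals

$$\Delta=z^{-2}\sum_{a,b}\big[(x^T\Theta y)\,\Theta_{ab}-(\Theta y)_a(x^T\Theta)_b\big]X_a\otimes Y_b .$$

The bracket vanishes when $\Theta$ has rank one, so it is $O(e^{-d/\xi})$. Hence $\mathrm{tr}[\Delta^2]\le Ke^{-2d/\xi}$. Finally, $\Delta$ is real symmetric of rank at most $\chi^4$, so $\|\Delta\|_1\le Ke^{-d/\xi}$. ∎

## F. Linear measurement cost for translation-invariant states

We prove Proposition 4 in the notation of Sec. E.2. The estimator is that of Refs. [4,5]. We add the pooling of data and an analysis of the relative error on the ring.

### 1. Reduction to a minimal tensor

The infinite-chain expectation values are the real numbers $h(P)=\langle l_1|G_P|r_1\rangle$. Let $\mathcal V$ be the span of all vectors $G_P|r_1\rangle$. Let $\mathcal V_0\subset\mathcal V$ be the subspace annihilated by all $\langle l_1|G_P$. Both spaces are invariant, so the $G_s$ are simultaneously block triangular. Call $g_s$ the block acting on $\mathcal V/\mathcal V_0$, and $g'_s$ the direct sum of the other diagonal blocks.

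Summing over strings of length $k$ gives

$$\sum_Ph(P)^2=\langle l_1l_1|T^k|r_1r_1\rangle\sim\gamma\nu^k .$$

This sum is also a matrix element of $(\sum_sg_s\otimes g_s)^k$. So the simple eigenvalue $\nu$ of $T$ belongs to that block, and $\sum_sg'_s\otimes g'_s$ has spectral radius at most $\nu e^{-1/\xi}$.

Let $F(g)$ be the vector with entries $\mathrm{tr}[g_P]$ on strings of length $N$. It is real, because $g$ is similar to a real tensor by Eq. (F2) below. The Pauli vector $f$ of the ring satisfies $\mathrm{tr}[G_0^N]f=F(g)+F(g')$. So $F(g')$ is real too, and $\|F(g')\|^2=\mathrm{tr}[(\sum_sg'_s\otimes g'_s)^N]$. For large $N$ we obtain

$$\|f-F(g)\|\le K\nu^{N/2}e^{-N/(2\xi)},\qquad\|f\|^2\ge\nu^N/2. \tag{F1}$$

### 2. Estimation of the tensor

For strings $u,v$ of length $\chi$, define $H(u,v)=h(uv)$ and $H_s(u,v)=h(usv)$. The spans above stabilize by length $\chi$, and shorter strings can be padded with identities. Hence $H=LR$ and $H_s=Lg_sR$, where $L$ and $R$ have full rank $\chi_0=\dim(\mathcal V/\mathcal V_0)$.

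For real matrices $X,Y$ with $\chi_0$ orthonormal columns and $X^THY$ invertible,

$$(X^THY)^{-1}X^TH_sY=(RY)^{-1}g_s(RY). \tag{F2}$$

Estimate $H$ and $H_s$ by averaging shadows over all $M$ copies and all $N$ positions. Covariances between windows decay exponentially with their distance, by the gap of $G_0$. Each entry therefore has variance at most $K/(NM)$ and bias at most $Ke^{-N/\xi}$. With probability $9/10$, all these matrices have error at most

$$\eta=K\big[(NM)^{-1/2}+e^{-N/\xi}\big].$$

Let $X,Y$ contain the singular vectors of $\hat H$ with singular value above $N^{-1/2}$. For $M\ge N$ and large $N$, Weyl's inequality shows that there are exactly $\chi_0$ of them and that $\|(X^THY)^{-1}\|\le K$.

Then $RY$ and its inverse $(X^THY)^{-1}X^TL$ are bounded. We may thus replace $g$ by the real tensor in Eq. (F2), which leaves $F(g)$ unchanged and affects only constants. The estimate

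$$\hat g_s=(X^T\hat HY)^{-1}X^T\hat H_sY$$

satisfies $\|\hat g_s-g_s\|\le K\eta$. We output the MPO with Pauli vector $F(\hat g)$.

### 3. Propagation of errors

For matrix-valued functions of Pauli strings, use the norm $(\sum_P\|x_P\|_2^2)^{1/2}$. It is submultiplicative under concatenation of strings. A stretch of $k$ unperturbed tensors has norm at most $K\nu^{k/2}$.

Expand $F(\hat g)$ in powers of $\hat g-g$. A term with $j$ perturbed sites has at most $j+1$ unperturbed stretches. Therefore

$$\|F(\hat g)-F(g)\|\le K\nu^{N/2}\sum_{j\ge1}\binom Nj(K\eta)^j\le K\nu^{N/2}\big(e^{KN\eta}-1\big).$$

Take $M=\lceil K_0N/\varepsilon^2\rceil$ with $K_0$ large. Together with Eq. (F1), this bounds the relative error by $K(\varepsilon/\sqrt{K_0}+e^{-N/(2\xi)})$. For large $N$ and $\varepsilon\ge e^{-N/(3\xi)}$, that is at most $\varepsilon$. ∎
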